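# From Worst-Case to First-Order Regret in Every Linear Feedback Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order regret bounds replace the horizon $T$ by the loss $L^*$ of the best expert. Under partial feedback they have been proved one model at a time. We show that they follow from worst-case bounds. Consider any game with expert advice in which the outcomes form a convex cone, the loss and the feedback are linear in the outcome, and the player sees its own loss. If the minimax regret at each horizon $n$ is at most $\sqrt{An}$, then regret $\tilde O(\sqrt{AL^*}+A)$ is attainable, with high probability and against adaptive adversaries. The same holds for every exponent in $[1/2,1)$. The overhead is polylogarithmic in $T$ and depends neither on the game nor on the number $N$ of experts.

In the Bayesian setting, one parameter-free variant of Thompson Sampling achieves this in all such games. For $d$-dimensional linear bandits with expert advice it has regret $O(\sqrt{dL^*\log N}+d\log N)$, with no overhead at all. We also answer two questions of Bubeck and Sellke, by giving a Bayesian algorithm with first-order regret for contextual bandits and a variant of Thompson Sampling with low regret with high probability.

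## 1 Introduction

We study online learning with expert advice and partial feedback. A *stage* consists of a set $\mathcal X$ of actions, a convex cone $\mathcal Z\ni0$ of outcomes in a real vector space, a loss $\ell(x,z)$ and a feedback map $\Phi(x,z)$. Both $\ell$ and $\Phi$ are linear in $z$, and $\ell(x,z)$ can be computed from $x$ and $\Phi(x,z)$. A *linear game* is any family of stages.

Fix $N\ge2$ experts and a horizon $T\geq3$. In round $t$ the adversary announces a stage from the family and advice $x_t(1),\dots,x_t(N)\in\mathcal X$. It secretly picks an outcome $z_t\in\mathcal Z$ which is *legal*, meaning that
$$\ell_t(i):=\ell(x_t(i),z_t)\in[0,1]\qquad\text{for all }i\in[N].$$
Having seen the advice, the player follows an expert $a_t\in[N]$ and observes $\Phi(x_t(a_t),z_t)$. We write
$$L_T=\sum_{t\le T}\ell_t(a_t),\qquad L_T(i)=\sum_{t\le T}\ell_t(i),\qquad L^*=\min_iL_T(i),\qquad R_T=L_T-L^*.$$
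An adversary is a deterministic rule that makes its choices from the player's past moves. It is *oblivious* if it ignores them.

Multi-armed, contextual, linear and combinatorial bandits are linear games. So are time-varying feedback graphs with self-loops, linear bandits with arbitrary linear side observations, and bandits over any convex cone of loss functions.

Let $V(n)$ be the minimax expected regret in $n$ rounds against oblivious adversaries. For real $M\ge1$ put
$$\overline V(M)=\sqrt M\cdot\max\Big\{\sqrt{\log N},\ \max_{1\le n\le M}\frac{V(n)}{\sqrt n}\Big\}.$$
This is the least function above $V$ and $\sqrt{M\log N}$ that grows at least as fast as a square root. Throughout, $c$ and $C$ denote positive universal constants.

### 1.1 First-order bounds under partial feedback

First-order bounds are known for multi-armed bandits [AAGO06] and semi-bandits [Neu15, LST18, BS19]. Each richer model has needed its own algorithm.

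**Theorem 1** ([ABL18], [IHSY20], [ZZLM26], respectively). *Up to logarithmic factors and additive terms, the following expected regrets are attainable:*

- *$\sqrt{KL^*\log N}$ for contextual bandits with $K$ arms;*
- *$d\sqrt{L^*}$ for linear bandits with a fixed action set in $\mathbb R^d$;*
- *$\sqrt{\alpha L^*}$ for a fixed strongly observable graph with independence number $\alpha$.*

The last bound settled a question arising from [LST18, LLZ20]. High-probability bounds for linear bandits appear in [LLWZ20]. For contextual problems under realizability or i.i.d. assumptions, see [FK21, NPS24, YQZ26, Mar26].

In every case the result is a worst-case bound with $T$ replaced by $L^*$. Our main theorem shows that this is forced: in any linear game, the horizon can be replaced by the player's own loss.

**Theorem 2.** *For every linear game and every $\gamma\in(0,1)$ there is an algorithm such that, against any adversary, with probability at least $1-\gamma$,*
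$$R_T\le C\log^2(T)\sqrt{\log(T/\gamma)}\cdot\overline V(1+L_T).$$

**Corollary 1.** *Let $\rho\in[1/2,1)$ and $A\ge\log N$, and suppose $V(n)\le A^{1-\rho}n^\rho$ for all $n\le T+1$. Then, with probability at least $1-\gamma$, that algorithm has*
$$R_T=\tilde O\big(A^{1-\rho}(L^*)^\rho+A\big).$$
*The hidden factor is polylogarithmic in $T/\gamma$ and otherwise depends only on $\rho$.*

Theorem 2 is optimal up to logarithms whenever $\overline V$ is comparable to $V$. Indeed, an adversary who plays $n$ worst-case rounds and then the zero outcome forces regret $V(n)$ while $L_T\le n$. Section 4.4 gives applications and a version for fixed action sets.

### 1.2 Frugal Thompson Sampling

Following [RVR16, BDKP15, BS19], we work with a Bayesian player who knows a prior over oblivious adversaries. All priors in this paper have finite support. Let $a^*$ be the best expert, $p_t$ its posterior law before the move in round $t$, and $\bar\ell_t(i)$ the posterior mean of $\ell_t(i)$.

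Thompson Sampling plays $a_t\sim p_t$. Bubeck and Sellke [BS19] proved that it has first-order regret for semi-bandits, but can have regret $\Omega(\sqrt T)$ in a contextual bandit with $L^*=0$. We modify it as follows.

> **Frugal Thompson Sampling.** Let $m_t=\min_i\bar\ell_t(i)$. Draw $j\sim p_t$ and play it with probability $m_t/(2\bar\ell_t(j))$. Otherwise play an expert attaining $m_t$. If $m_t=0$, always play such an expert.

The rule has no parameter, and it depends on the game only through the posterior.

**Theorem 3.** *In every linear game and for every prior, Frugal Thompson Sampling satisfies*
$$\mathbb E[R_T]\le C\log^2(T)\cdot\overline V(1+\mathbb E[L_T]).$$
*Under the hypothesis of Corollary 1, this gives $\mathbb E[R_T]=\tilde O(A^{1-\rho}\mathbb E[L^*]^\rho+A)$.*

In two standard families of games the dependence on $T$ disappears entirely. Below, $H$ is the Shannon entropy.

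**Theorem 4.** *Let $\Lambda=480d$ for linear bandits in $\mathbb R^d$ with expert advice. Let $\Lambda=8\alpha$ for time-varying undirected feedback graphs with self-loops and independence number at most $\alpha$. For every prior, Frugal Thompson Sampling satisfies*
$$\mathbb E[R_T]\le\sqrt{\Lambda H(a^*)\,\mathbb E[L^*]}+\Lambda H(a^*).$$
*Moreover, an algorithm that is not told $L^*$ achieves $\mathbb E[R_T]=O(\sqrt{\Lambda L^*\log N}+\Lambda\log N)$ against every oblivious adversary.*

The linear case is the first-order form of the $O(\sqrt{dT\log N})$ bound of [BCK12]. We know of no earlier bound of this form, even for a fixed set of $N$ actions.

Contextual bandits are the case $\alpha=K$, so Theorem 4 supplies the Bayesian algorithm requested in [BS19, Section 9]. That section also asks for a variant of Thompson Sampling with low regret with high probability, which we give in Section 5. Our prior-free algorithms come from minimax duality, and we make no claim about their running time.

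Several ingredients have precedents. Rejection sampling with a greedy fallback is used in [ZM22, YQZ26], which descend from inverse gap weighting [AL99, FK21]. Those rules propose from a fixed base measure and need a learning rate. Hellinger-type divergences were used for first-order bounds in [FK21]. Lower bounds from uninformative experiments are central to the decision-estimation coefficient [FKQR21, FRSS22]. The new step is to turn one bad round of our algorithm, at any loss scale, into a hard instance of the worst-case game.

## 2 Information per unit of loss

### 2.1 Preparation

For finitely supported laws let $\mathsf h(\mu,\mu')=\sum_y\big(\sqrt{\mu(y)}-\sqrt{\mu'(y)}\big)^2\le2$. We use three standard facts.

**(H1)** We have $\mathrm{TV}^2\le\mathsf h\le\mathrm{KL}$, and $\mathsf h$ does not increase when a map is applied to both laws.

**(H2)** If $0\le f\le1$, then $\big(\sqrt{\mathbb E_\mu f}-\sqrt{\mathbb E_{\mu'}f}\big)^2\le\mathsf h(\mu,\mu')$. This follows from the triangle inequality in $\ell^2$.

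**(H3)** Suppose that along every trajectory, the values of $\mathsf h$ between the one-step conditional laws of two processes sum to at most $\kappa$. Then the laws of the processes satisfy $\mathsf h\le\kappa$. To see this, note that $\sum_y\sqrt{\mu(y)\mu'(y)}=1-\mathsf h/2$, and induct on the number of steps using $(1-s)(1-s')\ge1-s-s'$.

It is convenient to let a prior be any finitely supported law of a pair (adversary, comparator $a^*$), where the adversary may be adaptive. Let $\mathcal F_t$ contain everything seen before $a_t$ is chosen, including the current advice, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the move $a_t$ is independent of $(a^*,z_t)$.

A *configuration* consists of a stage, advice $x(\cdot)$, a probability vector $p$ on $[N]$, and finitely supported laws $P_1,\dots,P_N$ on legal outcomes. The posterior in round $t$ is a configuration, with $p=p_t$ and $P_i$ the conditional law of $z_t$ given $a^*=i$.

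Put $P=\sum_ip(i)P_i$. Let $\bar\ell(j)$ and $\bar\ell(j,i)$ be the mean loss of expert $j$ under $P$ and $P_i$. Let $P^j$ and $P_i^j$ be the corresponding laws of its feedback, and set $h(i,j)=\mathsf h(P_i^j,P^j)$. Since the player sees its own loss, (H2) gives
$$h(i,j)\ge\Big(\sqrt{\bar\ell(j)}-\sqrt{\bar\ell(j,i)}\Big)^2.\tag{1}$$

Let $q$ be the law of the frugal move computed from $p$ and $\bar\ell$. Its loss, regret and information gain are
$$\lambda=\sum_jq(j)\bar\ell(j),\qquad r=\lambda-\sum_ip(i)\bar\ell(i,i),\qquad G=\sum_{i,j}p(i)q(j)h(i,j).$$
In round $t$, the mutual information between $a^*$ and the new observation is $\sum_{i,j}p(i)q(j)\mathrm{KL}(P_i^j\|P^j)$. Hence (H1) gives
$$G_t\le H(p_t)-\mathbb E_t[H(p_{t+1})].\tag{2}$$

### 2.2 The scale-sensitive information ratio

All our upper bounds come from an inequality of the form
$$r\le\sqrt{\Lambda\lambda G}+\varepsilon\lambda+\xi\qquad\text{for every configuration.}\tag{3}$$
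When $\varepsilon=\xi=0$, this bounds a Hellinger version of the scale-sensitive information ratio of [BS19]. The next proposition is their argument.

**Proposition 1.** *If (3) holds, then Frugal Thompson Sampling satisfies*
$$\mathbb E[L_T-L_T(a^*)]\le\sqrt{\Lambda H(a^*)\mathbb E[L_T]}+\varepsilon\,\mathbb E[L_T]+\xi T.$$

*Proof.* Sum (3) over the rounds and apply Cauchy–Schwarz. We have $\mathbb E\sum_t\lambda_t=\mathbb E[L_T]$, and $\mathbb E\sum_tG_t\le H(a^*)$ by (2). ∎

### 2.3 One round of the frugal rule

Let $m=\min_j\bar\ell(j)$. If $m=0$, then $r\le0$ and (3) holds, so we always assume $m>0$. Define
$$g_i=1-\frac m{\bar\ell(i)},\qquad\delta_i=\left(1-\sqrt{\frac{\bar\ell(i,i)}{\bar\ell(i)}}\right)_+,\qquad J=\sum_{i,j}p(i)p(j)\frac{h(i,j)}{\bar\ell(j)}.$$
Here $g_i$ is the relative gap of expert $i$, and $\delta_i$ measures how much better it becomes when $a^*=i$. The quantity $J$ is information per unit of loss.

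**Lemma 1.** *We have $m\le\lambda\le\frac32m$ and $m^2J\le2\lambda G$. Moreover,*
$$r\le m\sum_ip(i)\Big(2\delta_i-\frac{g_i}2\Big).$$

*Proof.* By the definition of the rule,
$$\lambda=m+\sum_jp(j)\frac m{2\bar\ell(j)}(\bar\ell(j)-m)=m+\frac m2\sum_jp(j)g_j.$$
This gives the first claim. Since $q(j)\ge p(j)m/(2\bar\ell(j))$, we have $G\ge mJ/2$, which gives the second. Finally, by the AM–GM inequality,
$$\bar\ell(i,i)+\frac{m^2}{\bar\ell(i)}\ge2m\sqrt{\frac{\bar\ell(i,i)}{\bar\ell(i)}}\ge2m(1-\delta_i).$$
Thus $\bar\ell(i,i)\ge m(1-2\delta_i+g_i)$. Average over $i\sim p$ and subtract from $\lambda$. ∎

In particular,
$$\Big(\sum_ip(i)\delta_i\Big)^2\le\Gamma J\quad\Longrightarrow\quad r\le\sqrt{8\Gamma\lambda G}.\tag{4}$$

## 3 Graphical and Linear Feedback

As a warm-up, we verify the hypothesis of (4) directly in two cases.

### 3.1 Undirected graphs and contextual bandits

Write $j\sim i$ if the actions of experts $i$ and $j$ are equal or adjacent. This graph on the experts has independence number at most $\alpha$. By [MS11, Lemma 3], any nonnegative weights $w$ satisfy $\sum_iw_i/W_i\le\alpha$, where $W_i=\sum_{j\sim i}w_j$ and $0/0=0$.

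Take $w_j=p(j)/\bar\ell(j)$. For $j\sim i$, following $j$ reveals the loss of $i$, so (H2) gives $h(i,j)\ge\bar\ell(i)\delta_i^2$. By Cauchy–Schwarz,
$$\Big(\sum_ip(i)\delta_i\Big)^2\le\Big(\sum_i\frac{w_i}{W_i}\Big)\Big(\sum_ip(i)\bar\ell(i)\delta_i^2W_i\Big)\le\alpha J.\tag{5}$$

### 3.2 A truncated trace inequality

Russo and Van Roy [RVR16] treat linear bandits through the inequality $\operatorname{tr}B\le\sqrt{\operatorname{rank}B}\,\|B\|_F$. We need a version in which large entries are truncated.

**Lemma 2.** *Let $B$ be an $N\times N$ matrix of rank at most $d$ with all $B_{ii}\le1$. Put*
$$\Delta=\sum_ip(i)(B_{ii})_+,\qquad Q=\sum_{i,j}p(i)p(j)\min(B_{ij}^2,1).$$
*Then $\Delta^2\le10dQ$.*

*Proof.* Assume $\Delta>0$. Let $k=\lceil4d/\Delta\rceil$ and draw $i_1,\dots,i_k$ independently from $p$. Keep the index $u$ if $B_{i_ui_u}>0$ and $|B_{i_ui_v}|\le1$ for all $v\ne u$. The matrix $B'=(B_{i_ui_v})$ on the kept indices has rank at most $d$.

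Each off-diagonal entry of the sampled matrix exceeds $1$ in absolute value with probability at most $Q$. Therefore
$$\mathbb E\operatorname{tr}B'\ge k\Delta-k(k-1)Q,\qquad\mathbb E\|B'\|_F^2\le k\Delta+k^2Q.$$
The trace inequality and Jensen's inequality give $\Delta\le(k-1)Q+\sqrt{dQ+d\Delta/k}$. With $y=dQ/\Delta^2$, this implies $1\le4y+\sqrt{y+1/4}$, which fails for $y\le1/10$. ∎

For linear bandits, $\ell(x,z)=\langle x,z\rangle$, so the matrix
$$B_{ij}=1-\frac{\bar\ell(j,i)}{\bar\ell(j)}=\Big\langle\frac{x(j)}{\bar\ell(j)},\ \mathbb E_Pz-\mathbb E_{P_i}z\Big\rangle$$
has rank at most $d$ and entries at most $1$. Also $\delta_i\le(B_{ii})_+$. By (1) and $(1+\sqrt2)^2<6$,
$$\frac{h(i,j)}{\bar\ell(j)}\ge\big(1-\sqrt{1-B_{ij}}\big)^2\ge\frac16\min(B_{ij}^2,1).$$
Lemma 2 now yields
$$\Big(\sum_ip(i)\delta_i\Big)^2\le60dJ.\tag{6}$$

*Proof of Theorem 4, Bayesian part.* By (4), (5) and (6), inequality (3) holds with the stated $\Lambda$ and $\varepsilon=\xi=0$. Apply Proposition 1. Then use the elementary fact [BS19, Lemma 2] that, for nonnegative numbers, $u-v\le\sqrt{uw}$ implies $u-v\le\sqrt{vw}+w$. ∎

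## 4 General Theorem on Linear Games

Fix a real number $M\in[1,T+1]$ and put $D=\overline V(M)^2/M$. Thus $D\ge\log N$, and $V(n)\le\sqrt{Dn}$ for all $n\le M$. This section proves the following.

**Proposition 2.** *There is a universal constant $C_1\ge8$ such that, in every linear game, (3) holds with*
$$\Lambda=\Lambda_M:=\frac{C_1D\log^4T}{\log N},\qquad\varepsilon=\sqrt{\frac{\Lambda_M\log N}M},\qquad\xi=\frac2T.$$

### 4.1 Proof ideas

Suppose some round has large regret and little information. By Lemma 1, there is then a group of experts with nearly equal mean loss $\theta$, each of which improves noticeably when it is the comparator. Sampling from this group produces a long list of experts that reveal almost nothing about one another.

We then add up about $1/\theta$ independent outcomes. Linearity makes the sum an outcome of the same game, with losses of constant order. Offering only the listed actions gives a hard worst-case instance, contradicting $V(n)\le\sqrt{Dn}$.

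Low information is also what makes the instance legal. Since the player sees its own loss, an uninformative action cannot have a much larger mean loss under one of the alternatives.

### 4.2 Cells and quiet lists

Fix a configuration.

**Definition 1.** For $\theta,\delta\in(0,1]$, a *$(\theta,\delta)$-cell* is a nonempty set $S\subseteq\operatorname{supp}p$ such that
$$\delta_i\ge\delta\quad\text{and}\quad(1-\delta/4)^2\theta\le\bar\ell(i)\le\theta\qquad\text{for all }i\in S.$$
A list $i_1,\dots,i_k$ in $S$, with repetitions allowed, is *quiet* if $\sum_{u:\,u\ne v}h(i_u,i_v)\le\theta$ for every $v\in[k]$.

**Lemma 3.** *If a probability vector $w$ on a $(\theta,\delta)$-cell satisfies $\sum_{i,j}w_iw_jh(i,j)\le\theta/(4k)$, then the cell contains a quiet list of length $k$.*

*Proof.* Draw $2k$ experts independently from $w$. For some realization, the sum of $h(i_u,i_v)$ over all ordered pairs $u\ne v$ is at most $k\theta$. At most $k$ indices $v$ then violate the required inequality. Keep $k$ of the others. ∎

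**Lemma 4.** *Let $n\ge\delta^{-2}$ be an integer and $k=2000n$. Suppose a $(\theta,\delta)$-cell contains a quiet list of length $k$. Then, for every integer $b\ge1$ with $\min(k,N)^b\le N$,*
$$V(bn)\ge\frac{bn\delta}{256\log k}.$$

The lower bound does not depend on the scale $\theta$. Its proof is in the Appendix, and it is the only step of this section that uses linearity.

Set $\beta=\log(2000M)$ and $\delta_0=400\beta\sqrt{D/M}$.

**Lemma 5.** *Every $(\theta,\delta)$-cell $S$ with $\delta\ge\delta_0$ satisfies*
$$\sum_{i,j\in S}p(i)p(j)\frac{h(i,j)}{\bar\ell(j)}\ge\frac{c\log N}{D\beta^3}\,\big(p(S)\delta\big)^2.$$

*Proof.* Let
$$W=D(256\beta/\delta)^2,\qquad b=\max\big(1,\lfloor(\log N)/\beta\rfloor\big),\qquad n=\lfloor W/b\rfloor+1,\qquad k=2000n.$$
Since $\delta\geq\delta_0$, we have $2W\le M$. Also $(\log N)/(2\beta)\le b\le2D$. It follows that
$$\delta^{-2}\le n\le2W/b,\qquad W<bn\le M,\qquad\log k\le\beta,\qquad\min(k,N)^b\le N.$$
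If $S$ contained a quiet list of length $k$, Lemma 4 would give
$$V(bn)\ge bn\sqrt{D/W}>\sqrt{Dbn},$$
which is impossible. So Lemma 3, applied to $w=p(\cdot\mid S)$, gives
$$\frac1\theta\sum_{i,j}w_iw_jh(i,j)>\frac1{8000n}\ge\frac b{16000W}\ge\frac{c\,\delta^2\log N}{D\beta^3}.$$
The claim follows because $\bar\ell(j)\le\theta$ on $S$. ∎

### 4.3 Summing over cells

*Proof of Proposition 2.* If $m<1/T$, then $r\le\lambda\le2/T$. Assume $m\ge1/T$.

Call $i\in\operatorname{supp}p$ *active* if $\delta_i>2\delta_0$ and $g_i<4\delta_i$. Every other $i$ in the support has $2\delta_i-g_i/2\le4\delta_0$.

We partition the active experts in two steps. First sort them by the value $\delta\in\{1/2,1/4,\dots\}$ for which $\delta_i\in(\delta,2\delta]$. Since $\delta>\delta_0\ge M^{-1/2}$, only $O(\log T)$ values occur. Then sort each class by the integer $s\ge0$ for which
$$\bar\ell(i)\in\big((1-\delta/4)^{2s+2},\,(1-\delta/4)^{2s}\big].$$
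Each resulting part $S$ is a cell, with a parameter $\delta_S>\delta_0$.

We next count the cells. The intervals above have logarithmic length at least $\delta/2$. If $\delta\le1/16$, then $g_i<8\delta$ forces $\bar\ell(i)\in[m,me^{16\delta}]$, so at most $34$ intervals occur. For each of the three larger values of $\delta$, we have $\bar\ell(i)\in[1/T,1]$, so $O(\log T)$ intervals occur. There are therefore $O(\log T)$ cells in total.

The cells are disjoint, so Cauchy–Schwarz and Lemma 5 give
$$\Big(\sum_Sp(S)\delta_S\Big)^2\le C\log T\sum_S\big(p(S)\delta_S\big)^2\le\frac{CD\beta^3\log T}{\log N}\,J.$$
By Lemma 1,
$$r\le4\delta_0m+4m\sum_Sp(S)\delta_S\le4\delta_0\lambda+\sqrt{\frac{CD\beta^3\log T}{\log N}\,\lambda G}.$$
Since $\beta=O(\log T)$, the proposition follows for $C_1$ large enough. ∎

*Proof of Theorem 3.* The algorithm does not depend on $M$, so we may take $M=1+\mathbb E[L_T]$. Propositions 1 and 2 give
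$$\mathbb E[R_T]\le2\sqrt{\Lambda_MM\log N}+2\le C\log^2(T)\,\overline V(M).$$

Under the hypothesis of Corollary 1,
$$\overline V(M)\le\max\big(\sqrt{AM},A^{1-\rho}M^\rho\big)\le A+A^{1-\rho}M^\rho.$$
Also, for $R\ge0$ and $\kappa\ge1$, we have $\kappa A^{1-\rho}R^\rho\le R/2+(2\kappa)^{1/(1-\rho)}A$. Hence, for $L,R\geq0$ with $L+R\le T$,
$$R\le\kappa\overline V(1+L+R)\quad\Longrightarrow\quad R\le2\kappa A^{1-\rho}L^\rho+C(2\kappa)^{1/(1-\rho)}A.\tag{7}$$
If $\mathbb E[R_T]\ge0$, apply this with $R=\mathbb E[R_T]$ and $L=\mathbb E[L^*]$. Otherwise there is nothing to prove. ∎

### 4.4 Applications and fixed action sets

**Time-varying directed graphs.** Suppose every graph has self-loops and independence number at most $\alpha$. The bound of [ACDK15], applied to the graphs induced on the experts, gives $V(n)=O(\sqrt{\alpha n}\log(Nn))$. Corollary 1 then gives regret $\sqrt{\alpha L^*}+\alpha$, up to logarithms in $NT/\gamma$. This holds with high probability, even when graphs and losses are chosen adaptively. The result of [ZZLM26] is efficient and allows loopless vertices, but concerns expected regret for a fixed graph and oblivious losses.

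**A nonparametric rate.** Take bandit feedback on $\mathcal X=[0,1]^d$, with the cone of nonnegative functions satisfying $z(x)\le e^{\|x-y\|_\infty}z(y)$. Legal losses are $1$-Lipschitz on the advised points. Cut $\mathcal X$ into $s^d$ cubes, choose one advised point in each occupied cube, and run EXP4 [ACFS02]. This gives $V(n)=O(\sqrt{s^dn\log N}+n/s)$ for every integer $s\geq1$. So Corollary 1 applies with $\rho=\frac{d+1}{d+2}$ and $A=O_d(\log N)$.

**Fixed action sets.** Consider a single stage with $\mathcal X=[N]$, in which expert $i$ always recommends action $i$. For $S\subseteq[N]$, let $V_S(n)$ be the minimax regret when the player and the comparator are confined to $S$ and legality is required only on $S$.

**Theorem 5.** *For a fixed action set, the displayed bounds of Theorems 2 and 3 hold with $\overline V(M)$ replaced by $\sqrt{D'M\log N}$, where*
$$D'=\max\Big\{1,\ \max_{S\subseteq[N],\,n\le M}\frac{V_S(n)^2}n\Big\}.$$

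*Proof.* For $b=1$, the instance in Lemma 4 uses one fixed set $S$ of actions, so it bounds $V_S(n)$ from below. Run the proof of Lemma 5 with $b=1$ and with $D'$ in place of $D$. The coefficient in its conclusion becomes $c/(D'\beta^2)$. Proposition 2 then holds with $\Lambda_M=C_1D'\log^4T$. Theorems 2 and 3 use $V$ only through that proposition. ∎

## 5 High-Probability and Prior-Free Bounds

### 5.1 Tempered Frugal Thompson Sampling

Thompson Sampling can have linear regret with constant probability [BS19, Section 9]. To control the tail, we tilt the posterior toward the scenarios in which the regret so far is large, and then take a square root. The tilt resembles Feel-Good Thompson Sampling [Zha22]. Hellinger information is also what drives the high-probability bounds of [FRSS22].

Given $\varepsilon,\eta>0$, define
$$\Sigma_t=\eta\big[(1-3\varepsilon)L_t-L_t(a^*)\big],\qquad\mu_t(i)=\mathbb E_t\big[e^{\Sigma_{t-1}}1_{a^*=i}\big].$$
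*Tempered Frugal Thompson Sampling* applies the frugal rule to the configuration
$$p(i)\propto\sqrt{\mu_t(i)},\qquad P_i(z)=\frac{\mathbb E_t\big[e^{\Sigma_{t-1}}1_{a^*=i,\,z_t=z}\big]}{\mu_t(i)}.$$
The law $P_i$ is arbitrary when $\mu_t(i)=0$.

**Theorem 6.** *Suppose (3) holds with $\Lambda\ge8$, $0<\varepsilon\le1/3$ and $0\le\xi\le2/T$, and let $\eta=\varepsilon/\Lambda$. For every prior and every stopping time $\tau\le T$ of the player, the tempered algorithm satisfies $\mathbb E[e^{\Sigma_\tau}]\le2N$. In particular, with probability at least $1-\gamma$,*
$$L_T-L_T(a^*)\le3\varepsilon L_T+\frac{\Lambda\log(2N/\gamma)}\varepsilon.$$

For $K$-armed or contextual bandits, (3) holds with $\Lambda=8K$ and any $\varepsilon$. Tuning $\varepsilon$ gives regret $O(\sqrt{KT\log(N/\gamma)})$ with probability $1-\gamma$ under every prior, as asked in [BS19].

*Proof.* The function $\psi(\mu)=\big(\sum_i\sqrt{\mu(i)}\big)^2$ is concave and homogeneous of degree one. It satisfies $\sum_i\mu(i)\le\psi(\mu)\le N\sum_i\mu(i)$. We will show that
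$$\mathbb E_t[\psi(\mu_{t+1})]\le(1+\eta\xi)\,\psi(\mu_t).\tag{8}$$
Optional stopping then gives $\mathbb E[e^{\Sigma_\tau}]\le\mathbb E[\psi(\mu_{\tau+1})]\le e^{2\eta}N\le2N$, and Markov's inequality gives the last claim.

To prove (8), draw $i\sim p$ and $z\sim P_i$, and independently draw $j\sim q$. Put
$$X=\eta\big[(1-3\varepsilon)\ell(x(j),z)-\ell(x(i),z)\big].$$
Then $|X|\le1$, $\mathbb EX=\eta(r-3\varepsilon\lambda)$ and $\mathbb EX^2\le\eta^2(2\lambda-r)$. For fixed $j$ and a feedback value $y$, define
$$v_i=\sqrt{P_i^j(y)},\qquad v_i'=v_i\sqrt{\mathbb E[e^X\mid i,j,y]}.$$

By concavity, revealing the next round's advice can only decrease the expectation of $\psi$. Homogeneity then gives
$$\frac{\mathbb E_t[\psi(\mu_{t+1})]}{\psi(\mu_t)}\le\sum_{j,y}q(j)(\mathbb E_pv')^2=\mathbb Ee^X-\sum_{j,y}q(j)\operatorname{Var}_p(v').$$
We have $\operatorname{Var}_p(v')\ge\frac12\operatorname{Var}_p(v)-\mathbb E_p(v'-v)^2$, and we treat the two terms separately.

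First, $\mathbb E_pv^2=P^j(y)$ and $0\le\mathbb E_pv\le\sqrt{P^j(y)}$. Therefore
$$\mathbb E_p\Big(v-\sqrt{P^j(y)}\Big)^2=2\sqrt{P^j(y)}\Big(\sqrt{P^j(y)}-\mathbb E_pv\Big)\le2\operatorname{Var}_p(v).$$
Summing gives $\sum_{j,y}q(j)\operatorname{Var}_p(v)\ge G/2$.

Second, the inequality $|\sqrt s-1|\le|s-1|$ and Jensen's inequality give
$$\sum_{j,y}q(j)\,\mathbb E_p(v'-v)^2\le\mathbb E(e^X-1)^2\le3\,\mathbb EX^2.$$

Since $e^X\le1+X+X^2$, we conclude that
$$\frac{\mathbb E_t[\psi(\mu_{t+1})]}{\psi(\mu_t)}\le1+\mathbb EX+4\mathbb EX^2-\frac G4\le1+\eta\big[(1-4\eta)r-3\varepsilon\lambda+8\eta\lambda\big]-\frac G4.$$
By (3) and AM–GM, $r\le2\varepsilon\lambda+G/(4\eta)+\xi$. The right side is nonnegative, so it also bounds $(1-4\eta)r$. As $8\eta\le\varepsilon$, this proves (8). ∎

### 5.2 Removing the prior

We use minimax duality in the form with finitely supported priors from [LS19], and include the short argument.

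**Lemma 6.** *Let $f$ be a real function of an adversary, a comparator and the player's moves. Suppose that for every prior some strategy has $\mathbb Ef\le0$. Then a single strategy has $\mathbb Ef\le0$ for every adversary and every comparator.*

*Proof.* A strategy assigns a probability vector on $[N]$ to each observable history, so strategies form a compact space in the product topology. For a fixed pair (adversary, comparator), $\mathbb Ef$ is a polynomial in finitely many coordinates. Thus $\{\mathbb Ef\le0\}$ is closed.

Finitely many pairs define a finite game with perfect recall. By the theorems of von Neumann and Kuhn, the corresponding closed sets intersect. Compactness finishes the proof. ∎

*Proof of Theorem 2 and Corollary 1.* Let $\iota=\log\big(2N^2\log_2(2T+2)/\gamma\big)$. Play in epochs indexed by $M=1,2,4,\dots$. Epoch $M$ ends when the player's loss within it reaches $M$, or at time $T$. Every epoch that begins has $M\le1+L_T$, so there are at most $\log_2(2T+2)$ epochs. The loss within epoch $M$ is at most $2M$.

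In epoch $M$ take $\varepsilon=\sqrt{\Lambda_M\iota/M}$. Since $\iota\ge\log N$, Proposition 2 gives (3) with this $\varepsilon$.

If $\varepsilon>1/3$, any strategy has regret at most $2M\le6\sqrt{\Lambda_M\iota M}$ in the epoch.

Otherwise, apply Theorem 6 and Lemma 6 to the remaining rounds, with $f=e^{\Sigma_\tau}-2N$ and $\tau$ the end of the epoch. Play the resulting strategy. Conditionally on the past, use Markov's inequality and a union bound over the experts. Except with probability $2N^2e^{-\iota}$, the regret in the epoch against every expert is at most
$$6\varepsilon M+\Lambda_M\iota/\varepsilon=7\sqrt{\Lambda_M\iota M}.$$

The quantity $\Lambda_M$ is nondecreasing in $M$, so the bounds for the epochs are dominated by a geometric series. With probability at least $1-\gamma$,
$$R_T\le24\sqrt{\Lambda_{1+L_T}\,\iota\,(1+L_T)}\le C\log^2(T)\sqrt{\frac\iota{\log N}}\ \overline V(1+L_T).$$
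Since $\iota/\log N=O(\log(T/\gamma))$, this proves Theorem 2. Corollary 1 follows from (7). ∎

*Proof of Theorem 4, prior-free part.* Let $A=\Lambda\log N$ and $\varepsilon_t=\sqrt{A/(1+L_{t-1})}$, which is $\mathcal F_t$-measurable and nonincreasing. Frugal Thompson Sampling satisfies $r_t\le\varepsilon_t\lambda_t+\Lambda G_t/(4\varepsilon_t)$. Along every trajectory,
$$\sum_t\varepsilon_t\ell_t(a_t)\le2\sqrt{AL_T},\qquad\sum_t\frac{H(p_t)-H(p_{t+1})}{\varepsilon_t}\le\frac{\log N}{\varepsilon_T}.$$
The first bound uses $1+L_{t-1}\ge L_t$, and the second is summation by parts. Together with (2), they give
$$\mathbb E\Big[L_T-L_T(a^*)-3\sqrt{A(1+L_T)}\Big]\le0$$
for every prior. By Lemma 6 and Jensen's inequality, one strategy has $\mathbb E[R_T]\le3\sqrt{A(1+L^*+\mathbb E[R_T])}$ against every oblivious adversary. Solving for $\mathbb E[R_T]$ gives the claim. ∎

## 6 Negative Results

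Three features of the general theorem cannot be removed.

**Theorem 7.**

1. *The factor $\log^2T$ in Theorem 3 cannot be replaced by $o(\sqrt{\log T}/\log\log T)$, for any algorithm.*
2. *The maximum over subsets in Theorem 5 is needed. Some stage with $N$ actions has minimax regret $O(n^{2/3}\log^{1/3}N)$, yet forces regret $\Omega(N)$ with $L^*=0$ and $T\le N^2$.*
3. *The cone assumption is needed. Some bandit game with a bounded convex outcome set has $V(n)=O(\sqrt{n\log N})$, yet forces regret $\Omega(\sqrt T)$ with $L^*=0$ and $T=N$.*

*Proof.* The first two parts share a construction. Take a feedback graph with self-loops in which $K=8s$ of the actions are *candidates*. Let $\zeta_t(i)$ be independent Bernoulli variables with means $\pi_i\ge\pi>0$. Let $a^*$ be a uniformly random candidate and put $\ell_t(i)=\zeta_t(i)1_{i\ne a^*}$, so that $L^*=0$. Assume that for every action $j$, the means of the candidates it reveals sum to at most $2\pi_j$.

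Run any player on the losses $\zeta$ until its total loss reaches $s$. This takes at most $s/\pi$ rounds in expectation. The expected number of ones seen on candidates is at most $2s=K/4$. So if $T\ge4s/\pi$, then with probability at least $1/2$ the run ends by time $T$ and shows no one on $a^*$. On that event it agrees with the true game. Hence $\mathbb E[R_T]\ge K/16$.

For part 1, let $N=K$, let $j$ reveal all $i\ge j$, and take $\pi_i=2^{-i}$ and $T=K2^{K-1}$. The independence number is $1$, so $\overline V(M)=O(\sqrt M\log(KM))$ by [ACDK15]. Since $L_T=R_T$,
$$\frac{\mathbb E[R_T]}{\overline V(1+\mathbb E[L_T])}\ge\frac{c\sqrt K}{\log K},$$
and $K=\Theta(\log T)$.

For part 2, let each candidate reveal only itself, with $\pi_i=1/K$. Add one action of mean $1$ that reveals everything, and take $T=K^2/2$. Using that action for label-efficient prediction [CLS05] gives the stated worst-case bound.

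For part 3, take $N$ arms and the outcome set $[0,N^{-1/2}]^N$. Rescaled EXP4 gives the bound on $V$. If $\ell_t(i)=N^{-1/2}1_{i\ne a^*}$ with $a^*$ uniform, any player makes at least $(N-1)/2$ wrong pulls in expectation within $N$ rounds. ∎

These restrictions also mark the scope of our results. They do not recover the optimal dependence on the action size in the semi-bandit theorem of [BS19], which uses a bound on each coordinate of the loss. Nor do they address bandit convex optimization, where good worst-case bounds rely on convexity of the action set.

## Appendix A. Proof of Lemma 4

Let $i_1,\dots,i_k$ be the quiet list and write $x_v=x(i_v)$. We first build a hard $n$-round instance in which only the actions $x_1,\dots,x_k$ are offered. We then repeat it $b$ times.

### A.1 Adding outcomes

Let $s=\lfloor1/\theta\rfloor$ and $\sigma=\sqrt{s\theta}\in[2^{-1/2},1]$. For $u\in[k]$, let $Q_u$ be the law of a sum $Z$ of $s$ independent draws from $P_{i_u}$. Define $Q_0$ in the same way from $P$. These sums lie in the cone $\mathcal Z$. Put
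$$\mu_{uv}=\mathbb E_{Q_u}\ell(x_v,Z)\quad(0\le u\le k),\qquad h_{uv}=\min\big(2,\,s\,h(i_u,i_v)\big)\quad(1\le u\le k).$$

By linearity, $\Phi(x_v,Z)$ is the sum of the $s$ individual feedbacks. So by (H1) and (H3), its laws under $Q_u$ and $Q_0$ satisfy $\mathsf h\le h_{uv}$. Quietness gives
$$\sum_{u=1}^kh_{uv}\le2+s\theta\le3\qquad\text{for every }v.\tag{9}$$

The definition of a cell and (1) give, for $u,v\in[k]$,
$$(1-\delta/4)\sigma\le\sqrt{\mu_{0v}}\le\sigma,\qquad\sqrt{\mu_{uu}}\le(1-\delta)\sigma,\qquad|\sqrt{\mu_{uv}}-\sqrt{\mu_{0v}}|\le\sqrt{s\,h(i_u,i_v)}.$$
For $u\ne v$, quietness gives $s\,h(i_u,i_v)\le1$. Therefore
$$\mu_{uv}\le4\qquad\text{for all }u,v.\tag{10}$$
If $h_{uv}\le\delta^2/32$, then $\sqrt{s\,h(i_u,i_v)}\le\delta\sigma/4$, and so $\sqrt{\mu_{uv}}\ge(1-\delta/2)\sigma$. Thus
$$h_{uv}\le\frac{\delta^2}{32}\quad\Longrightarrow\quad\mu_{uv}-\mu_{uu}\ge\sigma^2\Big(\delta-\frac{3\delta^2}4\Big)\ge\frac\delta8.\tag{11}$$

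### A.2 Making the outcomes legal

Let $U=4\log k$, and let $\mathcal B$ be the event that $\ell(x_v,Z)>U$ for some $v$. Each $\ell(x_v,Z)$ is a sum of independent $[0,1]$-valued variables. By (10), under every $Q_u$,
$$\mathbb E\,e^{\ell(x_v,Z)}\le e^{4(e-1)}\le k,\qquad\mathbb E\,\ell(x_v,Z)^2\le20.$$
Markov's inequality and a union bound give $Q_u(\mathcal B)\le k^{-2}$.

Let $\tilde\mu_{uv}=\mathbb E_{Q_u}[\ell(x_v,Z)1_{\mathcal B^c}]$. By Cauchy–Schwarz and $k\ge2000/\delta^2$,
$$0\le\mu_{uv}-\tilde\mu_{uv}\le\frac{\sqrt{20}}k\le\frac\delta{16}.\tag{12}$$

The adversary draws a hidden index $u$ uniformly from $[k]$. In each round it draws a fresh $Z\sim Q_u$ and plays $Z1_{\mathcal B^c}/U$. This outcome lies in $\mathcal Z$ and is legal for the offered actions.

### A.3 The hidden index cannot be found

For a lower bound on the average regret, we may take the player to be deterministic. Fix one index for each distinct offered action, and let $v_t$ be the index played in round $t$. For $0\le u\le k$, let $\mathbb Q_u$ be the law of the player's observations when the outcomes are the untruncated $Z/U$ with $Z\sim Q_u$. The strategy is extended arbitrarily to observations that cannot occur legally.

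For $u\in[k]$ define the event
$$E_u=\Big\{\sum_{t=1}^nh_{uv_t}\le\frac1{64}\Big\}.$$
By (9) and Markov's inequality,
$$\frac1k\sum_{u=1}^k\mathbb Q_0(E_u^c)\le\frac{64\cdot3n}k\le\frac14.$$

To pass from $\mathbb Q_0$ to $\mathbb Q_u$, consider an intermediate process $\mathbb Q_u'$. In round $t$ it uses $Q_u$ if $\sum_{t'\le t}h_{uv_{t'}}\le1/64$, and $Q_0$ otherwise. Trajectories in $E_u$ have the same probability under $\mathbb Q_u'$ as under $\mathbb Q_u$. By (H3), $\mathsf h(\mathbb Q'_u,\mathbb Q_0)\le1/64$. Hence (H1) gives
$$\mathbb Q_u(E_u)\ge\mathbb Q_0(E_u)-\frac18.$$
Truncation changes the law of the interaction by at most $n/k^2\le1/8$ in total variation. So in the actual instance, with $u$ uniform, $E_u$ has probability at least $1/2$.

Compare the player with an action minimizing $\tilde\mu_{uv}$ over $v$. The expected regret is
$$\frac1U\,\mathbb E\sum_{t=1}^n\Big(\tilde\mu_{uv_t}-\min_v\tilde\mu_{uv}\Big),$$
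and every summand is nonnegative. On $E_u$, at most $1/(2\delta^2)\le n/2$ rounds have $h_{uv_t}>\delta^2/32$. In each of the other rounds, the summand is at least $\delta/16$ by (11) and (12). The expected regret is therefore at least
$$\frac1U\cdot\frac12\cdot\frac n2\cdot\frac\delta{16}=\frac{n\delta}{256\log k}.\tag{13}$$

### A.4 Repeating the instance

We finish with the usual block construction for expert advice; see for example [SL16]. The list contains at most $\min(k,N)$ distinct actions, and $\min(k,N)^b\le N$. So we can assign a $b$-tuple of these actions to each expert in such a way that every tuple occurs.

Split $bn$ rounds into $b$ blocks of length $n$. In each block, every expert recommends the corresponding entry of its tuple, and the adversary runs an independent copy of the instance above.

Earlier blocks are independent of the current hidden index and outcomes, so (13) applies to each block conditionally on the past. Some expert recommends the comparison action in every block. The expected regret is therefore at least $bn\delta/(256\log k)$. The adversary is a mixture of oblivious adversaries, so this is a lower bound on $V(bn)$. ∎
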